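\documentclass[aps,prl,reprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\EE}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Mobility Edge at Rank $\sqrt N$ in the Principal Components of Randomly Oriented Multi-Relevant Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A multi-relevant system is a mixture whose components carry different notions of scale. We study principal component analysis (PCA) of such a system in $N$ dimensions, using its exact covariance. We assume a fixed number of components with a common center, independent Haar-distributed collective bases, and regular power-law covariance spectra. This includes the coalesced $\phi^4$ mixture of Kline and Palmer at a massless tuning. We prove that a PCA cutoff in the infrared respects the notion of scale of every component, while individual principal components undergo a localization transition. Below rank $\sqrt N$, a principal component is made of at most one collective mode from each component. Above it, if at least two components share the lowest effective dimension, the $k$th principal component mixes $N^{o(1)}k^2/N$ modes, and each mode is spread over the spectrum with a Lorentzian profile. For two components with effective dimensions $D_A\le D_B$, some principal component has non-vanishing overlap with the softest mode of $B$ if $D_B<2D_A$, and none does if $D_B>2D_A$. Where a range of ranks ends at $\sqrt N$ or $N$, we require a margin of a factor $N^\epsilon$. The main tool is a local law for sums of randomly rotated matrices that holds far out in a heavy spectral tail.
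\end{abstract}

\maketitle

Renormalization group (RG) methods need an ordering of the degrees of freedom by scale. When a system has no spatial structure, a common choice is to order linear combinations of variables by their variance, so that principal component analysis (PCA) takes the place of the Fourier transform \cite{BB}. This scheme has been applied to recordings of large neural populations \cite{Mesh}. Neural activity, however, can switch among several collective states \cite{Prent}, and the important collective variables need not be the same in each state.

Kline and Palmer \cite{KP} formalized this situation as \textit{multi-relevance}: the distribution is a finite mixture, and each component has its own RG flow and its own collective basis. Their example is a mixture of two nonlocal $\phi^4$ theories whose kinetic matrices $K^A$ and $K^B$ have power-law spectra and independent random eigenvectors. When the components have the same center, they found that a single flow built on $(K^A+K^B)/2$ loses a relevant coupling. They argued by analogy that PCA also imposes the wrong notion of scale and mixes the two bases.

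The analogy leaves the behavior of PCA open. Already for Gaussian components, PCA diagonalizes a weighted sum of the \emph{inverses} of $K^A$ and $K^B$. The sum of the kinetic matrices acquires a mass gap, while the sum of their inverses keeps a heavy tail. Here we determine the structure of the eigenvectors in this tail. The ordering by scale survives throughout the infrared (IR). The mixing of bases also occurs, and it sets in at a rank whose exponent does not depend on the parameters of the model.

Consider a mixture $P=\sum_{z=1}^m w_zP_z$ on $\mathbb R^N$, with $m\ge2$ and the weights $w_z>0$ fixed. Each component has mean zero. The covariance is
\begin{equation}\label{eq:model}
 C=\sum_z C_z,\qquad C_z=V_z\,\mathrm{diag}(d_{z,1},\dots,d_{z,N})\,V_z^T,
\end{equation}
where $C_z$ is $w_z$ times the covariance of $P_z$. As in \cite{KP}, the $V_z$ are independent Haar matrices in $O(N)$. We call a column $e$ of $V_z$ a \emph{mode} of $z$, and the corresponding eigenvalue $d_e>0$ its variance. The variances are deterministic. We assume that they are the quantiles of probability densities $\rho_z$ on $(0,\infty)$, which are locally Lipschitz beyond some $x_0$ and have regular tails:
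\begin{equation}\label{eq:S}
\begin{gathered}
 \int_{d_{z,i}}^\infty\rho_z(x)\,dx=\frac iN,\\
 \rho_z(x)\asymp x^{-1-\alpha_z},\quad x|\rho_z'(x)|\lesssim\rho_z(x)\quad(x\ge x_0).
\end{gathered}
\end{equation}
The densities may depend on $N$, but the exponents $\alpha_z>0$, the point $x_0$ and the implied constants may not. In the correspondence of \cite{BB,KP}, component $z$ has effective dimension $D_z=2\alpha_z$.

Nothing is assumed about higher correlations. A massless Gaussian theory with kinetic eigenvalues $(a/N)^{1/\alpha_z}$ satisfies \eqref{eq:S}. So does the $\phi^4$ theory of \cite{KP} with these eigenvalues, at any positive quartic coupling, once its mass is suitably tuned. This is Proposition~\ref{prop:quartic} of the Supplemental Material (SM).

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C$. Its unit eigenvectors $u_k$ are the principal components (PCs). The share of the variance of $u_k$ that comes from the mode $e$ is
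\begin{equation*}
 p_k(e)=\frac{d_e\,(u_k\cdot e)^2}{\lambda_k},\qquad\sum_e p_k(e)=1,
\end{equation*}
where the sum runs over all $mN$ modes. The participation number $\mathcal N_k=1/\sum_ep_k(e)^2$ counts the modes that make up the $k$th PC.

Put $\alpha=\min_z\alpha_z$. We call the mixture \emph{balanced} if at least two components have exponent $\alpha$. The case $\alpha_A=\alpha_B$ analyzed in \cite{KP} is balanced. In all statements we assume \eqref{eq:model} and \eqref{eq:S}, fix $\epsilon>0$, and let $N\to\infty$. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is $1-O(N^{-p})$ for every $p$. Terms $o(1)$ are uniform over the stated ranges.

\begin{theorem}[Principal components]\label{thm:pc}
The following hold w.o.p.

(a) For every $k\le N^{1/2-\epsilon}$, the shares $p_k$ put mass $1-o(1)$ on a set containing at most one mode of each component.

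(b) If the mixture is balanced, then for every $k\le N^{1-\epsilon}$,
\begin{equation*}
 N^{-\epsilon}\le\frac{\mathcal N_k}{\max\{1,\,k^2/N\}}\le N^{\epsilon}.
\end{equation*}
\end{theorem}

Thus a balanced mixture has a mobility edge at rank $\sqrt N$. Beyond it, the IR PCs are extended but non-ergodic: each involves a diverging number of modes, and a vanishing fraction of the modes of comparable variance.

We next follow a single mode. Its \emph{rank} is the number of modes, from all components, with variance at least $d_e$. Its distribution over the PCA spectrum is the probability measure $\mu_e=\sum_j(u_j\cdot e)^2\delta_{\lambda_j}$. Define
\begin{equation*}
 \rho=\sum_z\rho_z,\qquad\theta_z=\frac{\rho_z}{\rho},\qquad\Gamma(E)=\pi E^2\rho(E).
\end{equation*}

\begin{theorem}[Modes]\label{thm:mode}
The following hold w.o.p.\ for every mode $e$, of any component $z$, with variance $d$ and rank $k\le N^{1-\epsilon}$.

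(a) The measure $\mu_e$ puts mass $1-o(1)$ on $\{\lambda:|\lambda-d|\le d/\log N\}$.

(b) If $k\le N^{1/2-\epsilon}$, then at most $m$ PCs together carry mass $1-o(1)$ of $\mu_e$.

(c) Suppose that $k\ge N^{1/2+\epsilon}$ and that some component other than $z$ has exponent $\alpha$. There is a deterministic $\hat d=(1+o(1))d$ such that, under $\mu_e$, the law of
\begin{equation*}
 \frac{\lambda-\hat d}{(1-\theta_z(d))\,\Gamma(d)}
\end{equation*}
converges to the standard Cauchy law. In particular, $\max_j(u_j\cdot e)^2=o(1)$.

In (b), one PC suffices for most weights. Precisely, fix the label $(z,i)$ of the mode and replace $C_z$ by $sC_z$. For all $s\in[1,2]$ outside a deterministic set of measure $o(1)$, w.o.p.\ $\max_j(u_j\cdot e)^2=1-o(1)$.
\end{theorem}

Part (a) says that PCA assigns each IR mode the right scale. Let $\Pi$ project onto the PCs with $\lambda_j>E$. An IR mode with $d\le(1-\epsilon)E$ is asymptotically orthogonal to the range of $\Pi$, and one with $d\ge(1+\epsilon)E$ asymptotically lies in it. In the second case $C_z\le C$ gives
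\begin{equation*}
 \frac{\langle(e\cdot\phi-e\cdot\Pi\phi)^2\rangle_z}{\langle(e\cdot\phi)^2\rangle_z}\le\frac Ed\,\mu_e([0,E])=o(1).
\end{equation*}
A single PCA cutoff therefore acts as a cutoff for every component. What is lost beyond rank $\sqrt N$ is the identification of individual PCs with modes.

Parts (b) and (c) decide when this loss affects an entire component. Take two components with $D_A\le D_B$. The softest mode of $B$ has rank of order $N^{1-D_A/D_B}$. If $D_B<2D_A$, it has squared overlap at least $1/2-o(1)$ with some PC. If
\begin{equation*}
 D_B>2D_A,
\end{equation*}
then every mode of $B$ of rank at most $N^{1-\epsilon}$ has vanishing overlap with every PC. This happens with unlimited data and for any fixed weight of $B$.

In the extended range, the variance of a typical PC is divided among the components in deterministic proportions. Let $q_j(z)=u_j^TC_zu_j/\lambda_j$ be the total share of component $z$.

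\begin{theorem}[Sharing of variance]\label{thm:share}
For $N^{1/2+\epsilon}\le k\le N^{1-\epsilon}$ and every $z$,
\begin{equation*}
 \frac1k\sum_{j=k}^{2k}\EE\big(q_j(z)-\theta_z(\lambda_j)\big)^2=o(1).
\end{equation*}
\end{theorem}

These shares determine the fourth moments of the PCs when the components are Gaussian. The kurtosis of $u_j\cdot\phi$ is then exactly $3\sum_zq_j(z)^2/w_z$. It tends to $3/w_z$ for a PC aligned with a single mode of $z$, and it is $3\sum_z\theta_z^2/w_z+o(1)$ for most PCs in the range of Theorem~\ref{thm:share}. With equal weights and equal spectra, the latter PCs are asymptotically Gaussian, so their marginals give no sign of the latent variable.

A heuristic count explains the threshold. Near rank $k$ and variance $E$, the modes are spaced by about $E/k$. Modes of different components have overlaps of order $N^{-1/2}$, and so are coupled with strength $E/\sqrt N$. The golden rule gives a linewidth of order $\Gamma\asymp Ek/N$, which covers $k^2/N$ spacings. The proof must also control the coupling to all other modes, whose variances range over a power of $N$. It does so through the near orthogonality of the IR subspaces of different components. This lets us replace $\|C_z\|$ by the running scale $E$ in every estimate. Complete proofs are in the SM.

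The closest rigorous work is the optimal local law of Bao, Erd\H{o}s and Schnelli for sums of randomly rotated matrices \cite{BES}. It concerns the bulk of a compactly supported limiting spectrum, where eigenvectors are completely delocalized. Kieburg and Monteleone \cite{KM} studied sums of heavy-tailed invariant matrices numerically and by supersymmetry. They found that the eigenvalue statistics change far out in the tail, where the summands decouple, which anticipates our localized phase. The extended phase resembles that of the Rosenzweig--Porter model, predicted in \cite{Krav} and established in \cite{vSW,Ben}. In that model a coupling is tuned with $N$, whereas here both phases occur in one covariance matrix. A mobility edge of a different kind is known for L\'evy matrices with independent entries \cite{ABL}. In statistics, randomly rotated spikes of fixed rank are treated in \cite{SV}, and PCA of $n$ samples from a single power-law distribution has an analogous resolution scale $k\sim\sqrt n$, caused by sampling noise \cite{MR}.

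Several of our tools are borrowed. We use integration by parts on the group as in \cite{PV}, the random subordination functions of \cite{BES}, a recursive moment estimate in the manner of \cite{BES2}, and an induction on scales \cite{BGK}. Theorem~\ref{thm:share} is an averaged, heavy-tailed counterpart of the equipartition principle for Wigner matrices \cite{BES3}, and its proof follows the usual variance argument for quantum ergodicity \cite{Shn}.

In this letter, we separated two questions about PCA on a randomly oriented multi-relevant system. As a cutoff, PCA retains the IR modes of every component. As a way of finding those modes individually, in a balanced mixture, it fails beyond about $\sqrt N$ of them. We have not treated the critical window $k=N^{1/2+o(1)}$, finite samples, distinct centers or non-random bases. When one component has strictly the lowest dimension, we also have not located the rank at which its own modes delocalize.

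\begin{thebibliography}{99}
\bibitem{BB} S. Bradde and W. Bialek, PCA meets RG, J. Stat. Phys. \textbf{167}, 462 (2017).
\bibitem{Mesh} L. Meshulam, J. L. Gauthier, C. D. Brody, D. W. Tank, and W. Bialek, Phys. Rev. Lett. \textbf{123}, 178103 (2019).
\bibitem{Prent} J. S. Prentice \textit{et al.}, Error-robust modes of the retinal population code, PLoS Comput. Biol. \textbf{12}, e1005148 (2016).
\bibitem{KP} A. G. Kline and S. E. Palmer, Multi-relevance: coexisting but distinct notions of scale in large systems, arXiv:2305.11009.
\bibitem{BES} Z. Bao, L. Erd\H{o}s, and K. Schnelli, Local law of addition of random matrices on optimal scale, Commun. Math. Phys. \textbf{349}, 947 (2017).
\bibitem{KM} M. Kieburg and A. Monteleone, Local tail statistics of heavy-tailed random matrix ensembles with unitary invariance, arXiv:2103.00817.
\bibitem{Krav} V. E. Kravtsov, I. M. Khaymovich, E. Cuevas, and M. Amini, New J. Phys. \textbf{17}, 122002 (2015).
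\bibitem{vSW} P. von Soosten and S. Warzel, Non-ergodic delocalization in the Rosenzweig--Porter model, arXiv:1709.10313.
\bibitem{Ben} L. Benigni, Eigenvectors distribution and quantum unique ergodicity for deformed Wigner ensemble, arXiv:1711.07103.
\bibitem{ABL} A. Aggarwal, C. Bordenave, and P. Lopatto, Mobility edge for L\'evy matrices, arXiv:2210.09458.
\bibitem{SV} N. Sakuma and J.-L. Valeau, Fluctuations of sample eigenvalues in a spiked covariance model with Haar-rotated spikes, arXiv:2611.16739.
\bibitem{MR} A. Mas and F. Ruymgaart, High-dimensional principal projections, Complex Anal. Oper. Theory \textbf{9}, 35 (2015); M. Jirak and M. Wahl, Adv. Math. \textbf{412}, 108808 (2023).
\bibitem{PV} L. Pastur and V. Vasilchuk, On the law of addition of random matrices, Commun. Math. Phys. \textbf{214}, 249 (2000).
\bibitem{BES2} Z. Bao, L. Erd\H{o}s, and K. Schnelli, Convergence rate for spectral distribution of addition of random matrices, Adv. Math. \textbf{319}, 251 (2017).
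\bibitem{BGK} F. Benaych-Georges and A. Knowles, Lectures on the local semicircle law for Wigner matrices, arXiv:1601.04055.
\bibitem{BES3} Z. Bao, L. Erd\H{o}s, and K. Schnelli, Equipartition principle for Wigner matrices, Forum Math. Sigma \textbf{9}, e44 (2021).
\bibitem{Shn} A. I. Shnirelman, Ergodic properties of eigenfunctions, Uspekhi Mat. Nauk \textbf{29}(6), 181 (1974).
\bibitem{BeBe} S. T. Belinschi and H. Bercovici, A new approach to subordination results in free probability, J. Anal. Math. \textbf{101}, 357 (2007).
\end{thebibliography}

\appendix
\begin{widetext}
\section{Supplemental Material}

\subsection{Scales and subordination functions}

Throughout, $c>0$ denotes a small exponent that depends only on $\epsilon$ and the $\alpha_z$, and may decrease from line to line. We put $M=N^\delta$, where $\delta>0$ is fixed and sufficiently small compared with $c$ and $\epsilon$. We write $\tr=N^{-1}\Tr$, and take $N$ large.

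Weyl's inequalities give $\max_zd_{z,k}\le\lambda_k\le\sum_zd_{z,\lceil k/m\rceil}$. Hence $\lambda_k\lesssim(N/k)^{1/\alpha}$ for all $k$. If $k\lesssim N^{1-\epsilon}$, and $E$ is either $\lambda_k$ or the variance of a mode of rank $k$, then \eqref{eq:S} gives
\begin{equation}\label{eq:scales}
 E\asymp(N/k)^{1/\alpha},\qquad\Gamma(E)\asymp Ek/N,\qquad N\rho(E)\asymp k/E .
\end{equation}
We therefore restrict to $N^{\epsilon/(2\alpha)}\le E\le N^{2/\alpha}$. In this range $\Gamma\le N^{-c}E$, and the mean of $\min\{x/E,1\}$ is at most $N^{-c}$ under $\rho_z$ and under the empirical spectral measures of $C_z$ and $C$. Unless stated otherwise, $\rho$, $\theta_z$ and $\Gamma$ are evaluated at $E$. Define
\begin{equation*}
 \tau_z(\omega)=\int\frac{x\rho_z(x)}{x-\omega}\,dx,\qquad
 U_E=\{a+is:\ E/2\le a\le2E,\ E/N^2\le s\le2E\}.
\end{equation*}

\begin{lemma}\label{lem:det}
For $\omega=a+is\in U_E$ and $L>0$,
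\begin{gather}
 |\tau_z(\omega)|+E|\tau_z'(\omega)|\le N^{-c},\qquad\im\tau_z(\omega)=\pi a\rho_z(a)+O(N^{-c}s/E),\label{eq:D1}\\
 \Big|\frac1N\sum_i\frac{d_{z,i}}{d_{z,i}-\omega}-\tau_z(\omega)\Big|\lesssim\frac{E}{Ns},\label{eq:D2}\\
 \frac1N\sum_{i:\,|d_{z,i}-\omega|\ge L}\frac{d_{z,i}(E+d_{z,i})}{|d_{z,i}-\omega|^2}\lesssim\frac\Gamma L+\frac{E^2}{NL^2}+N^{-c}.\label{eq:D3}
\end{gather}
\end{lemma}

\begin{proof}
Where $|x-a|>a/2$ we have $|x-\omega|\gtrsim x+E$. This region contributes $O(\int\min\{x/E,1\}\rho_z)$ to each of $|\tau_z|$, $E|\tau_z'|$ and $(E/s)\im\tau_z$. In the remaining region write $x\rho_z(x)=a\rho_z(a)+O(\rho_z(a)|x-a|)$, and use
\begin{equation*}
 \int_{-a/2}^{a/2}\frac{du}{u-is}=i\pi+O(s/E),\qquad
 \int_{-a/2}^{a/2}\frac{du}{(u-is)^2}=O(1/E),\qquad
 \int_{-a/2}^{a/2}\frac{|u|\,du}{u^2+s^2}=O(\log N).
\end{equation*}
Since $E\rho\log N\le N^{-c}$, this proves \eqref{eq:D1}.

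The distribution functions of $\rho_z$ and of the $d_{z,i}$ differ by at most $1/N$. Integration by parts bounds the left side of \eqref{eq:D2} by $N^{-1}\int|\omega||x-\omega|^{-2}dx\le\pi|\omega|/(Ns)$.

For \eqref{eq:D3}, an interval of length $L$ contains $O(1+N\rho L)$ of the variances in $[E/4,4E]$. These variances contribute $O(E^2(1+N\rho L)/(NL^2))$. Every other summand is $O(\min\{d_{z,i}/E,1\})$.
\end{proof}

Let $\zeta=E+i\eta$ with $E/N\le\eta\le E$, and put $W=\eta+\Gamma$. We construct the subordination functions of free convolution by the usual fixed point equation \cite{BeBe}. Set
\begin{equation*}
 h_z(\omega)=\frac{\omega\,\tau_z(\omega)}{1-\tau_z(\omega)}=-\Big(\int\frac{\rho_z(x)\,dx}{x-\omega}\Big)^{-1}-\omega .
\end{equation*}
The second form and the Cauchy--Schwarz inequality give $\im h_z\ge0$. By \eqref{eq:D1}, $|h_z|\le N^{-c}E$ and $|h_z'|\le N^{-c}$ on $U_E$. So the right side of
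\begin{equation}\label{eq:sub}
 \Omega_z=\zeta+\sum_{y\ne z}h_y(\Omega_y)
\end{equation}
is a contraction of $U_E^m$. Its fixed point satisfies
\begin{equation}\label{eq:lip}
 \im\Omega_z\ge\eta,\qquad|\Omega_z-\zeta|\le N^{-c}E,\qquad\Omega_z(\zeta)-\zeta\ \text{ is locally $N^{-c}$-Lipschitz in }\zeta .
\end{equation}
Put $T_z=\tau_z(\Omega_z)$. By \eqref{eq:sub}, the quantity $F=\Omega_z+h_z(\Omega_z)=\Omega_z/(1-T_z)$ does not depend on $z$, and $F=\zeta+F\sum_yT_y$. Hence
\begin{equation}\label{eq:Omega}
 \Omega_z=\zeta\,\frac{1-T_z}{1-\sum_yT_y}.
\end{equation}
From \eqref{eq:D1} and \eqref{eq:lip} we get $\im h_y(\Omega_y)=\theta_y\Gamma+O(N^{-c}(\Gamma+\im\Omega_y))$. Inserting this in \eqref{eq:sub} shows first that $\max_y\im\Omega_y\lesssim W$, and then that
\begin{equation}\label{eq:width}
 \im\Omega_z=\eta+(1-\theta_z)\Gamma+O(N^{-c}W),\qquad E\im T_z=\theta_z\Gamma+O(N^{-c}W).
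\end{equation}

\subsection{Integration by parts in the heavy tail}

Let $G=(C-\zeta)^{-1}$, which is a complex symmetric matrix, and define
\begin{equation}\label{eq:omega}
 G_e=e^TGe,\qquad g=\tr G,\qquad t_z=\tr(C_zG),\qquad t=\sum_zt_z=1+\zeta g,\qquad\omega_z=\zeta\,\frac{1-t_z}{1-t}.
\end{equation}
The first lemma removes the large norms $\|C_z\|$ from the problem.

\begin{lemma}\label{lem:good}
With overwhelming probability, $\|C_zf\|\lesssim\|Cf\|+\|f\|$ for all $z$ and all $f\in\mathbb C^N$. On this event,
\begin{equation}\label{eq:good}
 \|C_zGf\|\lesssim\|f\|+E\|Gf\|,\qquad\|C_zG\|=\|GC_z\|\lesssim E/\eta .
\end{equation}
\end{lemma}

\begin{proof}
Let $S_z$ be the span of the $r=\lfloor\kappa N\rfloor$ modes of $z$ with largest variance. Two independent uniform unit vectors have inner product larger than $1/(4m)$ in absolute value with probability at most $2e^{-N/(32m^2)}$. Take a union bound over $1/4$-nets, of size at most $9^r$, of the unit sphere of $\mathbb R^r$. For a small constant $\kappa=\kappa(m)$, w.o.p.\ we have $|\langle s_y,s_z\rangle|\le\|s_y\|\|s_z\|/(2m)$ for all $y\ne z$, $s_y\in S_y$ and $s_z\in S_z$. Then $\|\sum_zs_z\|^2\ge\frac12\sum_z\|s_z\|^2$.

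For real $f$, write $C_zf=s_z+b_z$ with $s_z\in S_z$ and $\|b_z\|\le d_{z,r+1}\|f\|\lesssim\|f\|$. Since $\sum_zs_z=Cf-\sum_zb_z$, the first claim follows. It extends to complex $f$ by taking real and imaginary parts. The identity $CG=1+\zeta G$ gives \eqref{eq:good}.
\end{proof}

\begin{lemma}\label{lem:ibp}
Fix $\zeta$ as above and a mode $e$ of $z$ with variance $d$. Let $\Psi\le1$ be deterministic, and suppose that w.o.p.
\begin{equation}\label{eq:apriori}
 \sum_y|t_y|\le\frac12,\qquad E^2|G_e|\le N\eta,\qquad1+\frac{E(E+d)}{\eta}\im G_e\le N\Psi^2 .
\end{equation}
Then $R_e=1-(d-\omega_z)G_e$ satisfies $|R_e|\le M\Psi$ w.o.p.
\end{lemma}

\begin{proof}
Write $R=R_e$, $Y=C-C_z$, $t_Y=\tr(YG)$ and $v=Ge$. We have
\begin{equation*}
 GYe=e+(\zeta-d)v,\qquad\omega_z=\zeta-t_Y/g,\qquad\mathcal D:=g\,e^TYv-t_YG_e=gR .
\end{equation*}

\textit{An exact identity.} Given $V_z$, the law of $Y$ is invariant under orthogonal conjugation. For real $f$, let $X_f=fe^T-ef^T$, and let $\partial_f$ be the derivative along $Y\mapsto e^{sX_f}Ye^{-sX_f}$ at $s=0$. Every such derivative has expectation zero, and $\partial_fG=-G[X_f,Y]G$. We extend $\partial_f$ complex-linearly in $f$. Summing over the standard basis $(f_b)$ gives
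\begin{equation*}
 \sum_b\partial_{f_b}(f_b^Tv)=-\big(Ng\,e^TYv-v^TYv\big)+\big(Nt_YG_e-v^TGYe\big)=-N\mathcal D+\mathcal E,
\end{equation*}
where $\mathcal E=v^TYv-G_e-(\zeta-d)v^Tv$. Now use $\sum_b\EE\,\partial_{f_b}\big(f_b^Tv\,\mathcal D^{p-1}\overline{\mathcal D}{}^{\,p}\big)=0$, for an integer $p\ge1$. This yields
\begin{equation}\label{eq:moment}
 N\,\EE|\mathcal D|^{2p}\le\EE\Big[|\mathcal E|\,|\mathcal D|^{2p-1}+2p\max_{f\in\{v,\bar v\}}|\partial_f\mathcal D|\,|\mathcal D|^{2p-2}\Big].
\end{equation}

\textit{Bounds on the right side.} Work on the event where \eqref{eq:good} and \eqref{eq:apriori} hold. There $|g|\asymp1/E$ and $|\omega_z|\lesssim E$. Put $Q=N\Psi^2/E$. Since $\|v\|^2=\im G_e/\eta$, $\|Yv\|\lesssim1+E\|v\|$ and $2E\|v\|\le1+E^2\|v\|^2$, we have
\begin{equation}\label{eq:Q}
 |G_e|+(E+d)\|v\|^2+\|v\|\|Yv\|\lesssim Q .
\end{equation}
In particular $|\mathcal E|\lesssim Q$. Let $f\in\{v,\bar v\}$. Since $e^TYv=1+(\zeta-d)G_e$,
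\begin{equation}\label{eq:dD}
 \partial_f\mathcal D=(\partial_fg)\,e^TYv-(\partial_ft_Y)\,G_e+g(\omega_z-d)\,\partial_fG_e .
\end{equation}

For the last term, $\partial_fG_e=-2\big[(v^Tf)\,e^TYv-G_e\,f^TYv\big]$. We also have $e^TYv=R+(t_Y/g)G_e$ and $|(\omega_z-d)G_e|\le1+|R|$. Therefore
\begin{equation*}
 |e^TYv|\lesssim|R|+E|G_e|,\qquad|(\omega_z-d)\,e^TYv|\lesssim(E+d)(1+|R|).
\end{equation*}
By \eqref{eq:Q}, the last term of \eqref{eq:dD} is $O((1+|R|)Q/E)$.

For the first two terms, let $B$ be the identity or $C_z$, so that $Be=be$ with $b=1$ or $b=d$. The matrix $[Y,GBG]$ is antisymmetric, and so
\begin{equation*}
 \partial_f\tr(BG)=-\frac2N\,e^T[Y,GBG]f=-\frac2N\Big[b\,v^Tf+(\zeta-d)\,v^TBGf-v^TBGYf\Big].
\end{equation*}
Using \eqref{eq:good}, \eqref{eq:Q} and $t_Y=1+\zeta g-\tr(C_zG)$, we obtain $|\partial_fg|\lesssim Q/(N\eta)$ and $|\partial_ft_Y|\lesssim EQ/(N\eta)$. The first two terms of \eqref{eq:dD} are thus bounded by a constant times
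\begin{equation*}
 \frac{Q}{N\eta}\big(|R|+E|G_e|\big)\le\frac QE\,(|R|+1),
\end{equation*}
where we used $\eta\ge E/N$ and the second bound in \eqref{eq:apriori}.

\textit{Conclusion.} Put $\xi=E|\mathcal D|$, which is comparable to $|R|$ on our event. Off the event, all quantities in \eqref{eq:moment} are bounded by powers of $N$. Hence
\begin{equation*}
 \EE\,\xi^{2p}\lesssim_p\Psi^2\,\EE\big[\xi^{2p-1}+\xi^{2p-2}\big]+N^{-p}.
\end{equation*}
Since $N^{-1/2}\le\Psi\le1$, Young's inequality gives $\EE\,\xi^{2p}\lesssim_p\Psi^{2p}$. Markov's inequality with $p$ large completes the proof.
\end{proof}

\subsection{The local law}

We call $\zeta=E+i\eta$ \emph{admissible} if $0<\eta\le E$,
\begin{equation*}
 \Theta:=\frac{E^2}{N\eta W}\le M^{-16},
\end{equation*}
and either the mixture is balanced or $\eta\ge\Gamma/M$. Admissibility implies $\eta\ge E/N$, and it is preserved when $\eta$ is increased up to $E$. In a balanced mixture $1-\theta_z\gtrsim1$ for every $z$. So \eqref{eq:lip} and \eqref{eq:width} give, in both cases,
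\begin{equation*}
 W/M\lesssim\im\Omega_z\lesssim W .
\end{equation*}
For a mode $e$ of $z$ with variance $d$, define
\begin{equation*}
 \ell_e=|d-\Omega_z|,\qquad\Lambda_e=\frac{(E+d)\,W}{E\,\ell_e^2}.
\end{equation*}
Always $\ell_e\lesssim E+d$ and $\ell_e\gtrsim W/M$, and $\ell_e\asymp d$ when $d>4E$. It follows that $\ell_e\Lambda_e\lesssim M$.

\begin{proposition}\label{prop:law}
With overwhelming probability, for all admissible $\zeta$, all components $z$ and all modes $e$ of $z$,
\begin{equation}\label{eq:law}
 \Big|G_e-\frac1{d_e-\Omega_z}\Big|\le M^{-3}\Lambda_e,\qquad|t_z-T_z|\le M^{-3}\,\frac WE .
\end{equation}
In particular, $\im G_e\lesssim\Lambda_e$ and $|G_e|\lesssim M/W$.
\end{proposition}

\begin{proof}
We prove by induction on $j\ge0$ that \eqref{eq:law} holds w.o.p.\ for all admissible $\zeta$ with $\eta\ge EM^{-j}$. Only $O(1/\delta)$ steps are needed.

\textit{Step 1: rough bounds.} We first show that at stage $j$, w.o.p.,
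\begin{equation}\label{eq:rough}
 |t_y|\le M^{-1},\qquad|G_e|\lesssim M^2/W,\qquad\im G_e\lesssim M^2\Lambda_e .
\end{equation}
For $j=0$ we have $\eta=E$. Then $|G_e|\le1/E$. By \eqref{eq:good}, $(E+d)\|Ge\|\lesssim1$, so $\im G_e\lesssim E/(E+d)^2\lesssim\Lambda_e$. Also $0\le C_y\le C$ gives $|t_y|\lesssim N^{-1}\sum_k\min\{\lambda_k/E,1\}\le N^{-c}$.

For $j\ge1$, let $\eta'=EM^{1-j}$, $\zeta'=E+i\eta'$ and $\eta'/M\le\eta\le\eta'$. If $F$ is the Stieltjes transform of a positive measure, then $\eta\im F$ increases with $\eta$ and $|F'|\le\im F/\eta$. Consequently
\begin{equation*}
 \im F(\zeta)\le M\im F(\zeta'),\qquad|F(\zeta)|\le(1+M)|F(\zeta')| .
\end{equation*}
This applies to $G_e$ and to $t_y$. By \eqref{eq:lip}, $\ell_e(\zeta)\le\ell_e(\zeta')+2\eta'\le3\ell_e(\zeta')$, so $\Lambda_e(\zeta')\le9M\Lambda_e(\zeta)$. Now \eqref{eq:rough} follows from \eqref{eq:law} at $\zeta'$.

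\textit{Step 2: the approximate equation.} Take $\Psi=M^2\Theta^{1/2}\ell_e\Lambda_e$. Then $\Psi\lesssim M^{-5}$, and
\begin{equation*}
 N\Psi^2=M^4\,\frac{E(E+d)}{\eta}\Lambda_e=M^4\,\frac W\eta\,\frac{(E+d)^2}{\ell_e^2}\gtrsim M^4 .
\end{equation*}
So \eqref{eq:rough} implies \eqref{eq:apriori}, and Lemma~\ref{lem:ibp} gives, w.o.p.,
\begin{equation}\label{eq:R}
 |R_e|\lesssim M^{-5}\ell_e\Lambda_e .
\end{equation}
We take a union bound over the modes and over a net of polynomial size in the set of $\zeta$ under consideration. Given \eqref{eq:rough}, both sides of \eqref{eq:R} have Lipschitz constants bounded by a power of $N$, and the right side is at least a fixed negative power of $N$. Hence \eqref{eq:R} holds simultaneously for all these $\zeta$.

\textit{Step 3: stability.} Let $\Delta=E\max_y|t_y-T_y|$, and suppose that $\Delta\le M^{-2}W$ at some $\zeta$. Comparing \eqref{eq:Omega} with \eqref{eq:omega} gives $|\omega_z-\Omega_z|\lesssim\Delta=o(\im\Omega_z)$. Thus $\omega_z\in U_E$, $\im\omega_z\gtrsim W/M$ and $|d_e-\omega_z|\asymp\ell_e$. Insert $G_e=(1-R_e)/(d_e-\omega_z)$ in $t_z=N^{-1}\sum_ed_eG_e$, where the sum is over the modes of $z$. By \eqref{eq:R}, \eqref{eq:D2}, and \eqref{eq:D3} with $L=\im\Omega_z$,
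\begin{equation*}
 |t_z-\tau_z(\omega_z)|\lesssim\frac{M^{-5}}N\sum_ed_e\Lambda_e+\frac{ME}{NW}
 \lesssim\frac WE\Big[M^{-5}\big(M+M^2\Theta+1\big)+M\Theta\Big]\lesssim M^{-4}\,\frac WE .
\end{equation*}
By \eqref{eq:D1}, $E|\tau_z(\omega_z)-T_z|\lesssim N^{-c}\Delta$. Hence $\Delta\lesssim M^{-4}W$, and
\begin{equation*}
 \Big|G_e-\frac1{d_e-\Omega_z}\Big|\lesssim\frac{|R_e|}{\ell_e}+\frac{\Delta}{\ell_e^2}\lesssim M^{-4}\Lambda_e .
\end{equation*}
So $\Delta\le M^{-2}W$ implies \eqref{eq:law}, and in particular $\Delta\le M^{-3}W$. For $j=0$ the hypothesis holds because $|t_y|$ and $|T_y|$ are at most $N^{-c}$. For $j\ge1$ it holds at $\zeta'$, and by continuity it persists along the vertical segment from $\zeta'$ to $\zeta$.
\end{proof}

\subsection{Location of the mobility edge}

In this section we work on the event of Proposition~\ref{prop:law}.

\subsubsection{Proof of Theorem \ref{thm:pc}}

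Let $k\le N^{1-\epsilon}$, and assume that the mixture is balanced or that $k\le\sqrt N$. Take $E=\lambda_k$, and choose $\eta$ so that $\Theta=M^{-16}$. Then $\eta\le M^8E/\sqrt N$. If $k\le\sqrt N$, then \eqref{eq:scales} gives $\Gamma\lesssim E/\sqrt N$, and hence $\eta\ge\Gamma$. In both cases $\zeta$ is admissible and $\im\Omega_z\asymp W$ for all $z$. Since $(u_k\cdot e)^2\le\eta\im G_e$, we obtain
\begin{equation}\label{eq:profile}
 p_k(e)\lesssim\frac{d_e}{E}\,\eta\Lambda_e=\frac{M^{16}}N\,\frac{d_e(E+d_e)}{|d_e-\Omega_z|^2}.
\end{equation}
The right side is $O(M^{16}E^2/(NW^2))$, which is $O(M^{16}N/k^2)$. Thus $\mathcal N_k\ge1/\max_ep_k(e)\gtrsim M^{-16}k^2/N$. Trivially $\mathcal N_k\ge1$.

Next put
\begin{equation*}
 L=M^{17}\big(\Gamma+E/\sqrt N\big)=o(E).
\end{equation*}
By \eqref{eq:profile} and \eqref{eq:D3}, the modes with $\ell_e\ge L$ have total share $O(1/M)$. The remaining modes of component $z$ satisfy
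\begin{equation}\label{eq:window}
 |d_e-\re\Omega_z|<L .
\end{equation}
Their number is $O(1+N\rho L)$, and $N\rho L\asymp M^{17}(k^2/N+k/\sqrt N)$. The Cauchy--Schwarz inequality gives $\mathcal N_k\lesssim M^{17}\max\{1,k^2/N\}$. This proves (b).

If $k\lesssim N^{1/2-\epsilon}$, then $N\rho L=o(1)$. Consecutive variances of component $z$ enclose $\rho_z$-mass $1/N$. So an interval of length $O(L)$ near $E$ contains at most one of them, which proves (a). \qed

\subsubsection{Proof of Theorem \ref{thm:mode}}

We use the following consequence of $\eta\im G_e=\int\eta^2/((\lambda-E)^2+\eta^2)\,d\mu_e(\lambda)$:
\begin{equation}\label{eq:mass}
 \mu_e\big([E-\eta,E+\eta]\big)\ge2\eta\im G_e(E+i\eta)-1 .
\end{equation}

(a) Take $E=d$ and $\eta=d/\log N$. This point is admissible, and $\Omega_z=d+i\eta+o(\eta)$ by \eqref{eq:lip}. Then \eqref{eq:law} gives $\eta\im G_e=1-o(1)$, and \eqref{eq:mass} applies.

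(b) Put $\eta_0=M^9d/\sqrt N$. By \eqref{eq:lip}, there is a unique $\hat d=(1+o(1))d$ such that $\zeta_0=\hat d+i\eta_0$ satisfies $\re\Omega_z(\zeta_0)=d$. This point is admissible and $\Gamma=o(\eta_0)$. By \eqref{eq:width} and \eqref{eq:law}, $\eta_0\im G_e(\zeta_0)=1-o(1)$. So $\mu_e$ puts mass $1-o(1)$ on $I=[\hat d-\eta_0,\hat d+\eta_0]$.

It remains to count the eigenvalues in $I$. Each $\lambda_j\in I$ has $j\asymp k$. By \eqref{eq:window} and \eqref{eq:lip}, all the corresponding shares $p_j$ put mass $1-o(1)$ on one common set $\mathcal S$. It consists of the modes $e'$, of each component $y$, with
\begin{equation}\label{eq:resonance}
 |d_{e'}-\re\Omega_y(\zeta_0)|\le L_0:=M^{18}d/\sqrt N .
\end{equation}
Since $N\rho L_0=o(1)$, the set $\mathcal S$ contains at most one mode of each component. For any mode $e'$, the inequality $d_{e'}e'e'^T\le C$ gives
\begin{equation*}
 \sum_jp_j(e')=d_{e'}\,e'^TC^{-1}e'\le1 .
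\end{equation*}
Summing over $\mathcal S$ shows that $I$ contains at most $|\mathcal S|/(1-o(1))$ eigenvalues. As this count is an integer, it is at most $|\mathcal S|\le m$.

(c) Write $\Gamma=\Gamma(d)$ and $\theta_z=\theta_z(d)$. By hypothesis $1-\theta_z\gtrsim1$. Choose $\hat d=(1+o(1))d$ with $\re\Omega_z(\hat d+i\Gamma)=d$. For fixed $\xi$ in the upper half plane, the point $\zeta=\hat d+\Gamma\xi$ is admissible, because $\Theta\asymp N/k^2\le N^{-2\epsilon}$. By \eqref{eq:lip} and \eqref{eq:width},
\begin{equation*}
 \Omega_z(\zeta)=d+\Gamma\big(\xi+i(1-\theta_z)+o(1)\big).
\end{equation*}
Hence $\Gamma\Lambda_e=O(1)$, and \eqref{eq:law} gives
\begin{equation*}
 \Gamma\,G_e(\hat d+\Gamma\xi)=-\frac1{\xi+i(1-\theta_z)}+o(1).
\end{equation*}
The left side is the Stieltjes transform of the law of $(\lambda-\hat d)/\Gamma$ under $\mu_e$. The main term on the right is that of the Cauchy law of width $1-\theta_z$. This proves convergence along every sequence of modes in the stated range. The limit has no atoms, so the largest atom of $\mu_e$ tends to zero.

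Finally, in the setting of (b), replace $C_z$ by $sC_z$ with $s\in[1,2]$, and keep $\eta_0$ and $L_0$ fixed. Assumption \eqref{eq:S} holds uniformly in $s$, and $\tau_z(\omega)$ becomes $\tau_z(\omega/s)$. By \eqref{eq:D1} and the contraction property of \eqref{eq:sub}, each $\Omega_y-\zeta$ is $N^{-c}d$-Lipschitz in $s$. The point $\zeta_0(s)$, now defined by $\re\Omega_z=sd$, is therefore $O(d)$-Lipschitz in $s$. It follows that
\begin{equation*}
 \re\Omega_y(\zeta_0(s))=sd+\re(\Omega_y-\Omega_z)(\zeta_0(s))
\end{equation*}
increases with $s$ at rate $(1+o(1))d$. For $y\ne z$, it comes near only $O(k)$ variances of component $y$, and these do not depend on $s$. So \eqref{eq:resonance} holds for a mode of another component only on a set of $s$ of measure $O(kL_0/d)=O(M^{18}N^{-\epsilon})=o(1)$. For all other $s$ we have $\mathcal S=\{e\}$, and $I$ contains a single eigenvalue. \qed

\subsection{Sharing of variance in the extended range}

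Here we prove Theorem~\ref{thm:share}. By \eqref{eq:scales}, the eigenvalues $\lambda_k,\dots,\lambda_{2k}$ lie in a deterministic range that is covered by $O(N/k)$ intervals $I=[E_0,E_0+\Gamma]$, with $E_0\asymp(N/k)^{1/\alpha}$ and $\Gamma=\Gamma(E_0)$. Fix one of them, and write $\theta_y=\theta_y(E_0)$ and $\eta=\Gamma/\log N$. Across $I$, the functions $\theta_y(E)$ and $\Gamma(E)/\Gamma$ change by $o(1)$.

Every point $E+is$ with $E\in I$ and $\eta\le s\le\Gamma$ is admissible. By \eqref{eq:law}, \eqref{eq:width}, \eqref{eq:good} and $g=-(1-t)/\zeta$, w.o.p.\ at all these points,
\begin{equation}\label{eq:inputs}
 E\im t_y=(\theta_y+o(1))\Gamma,\qquad E^2\im g=(1+o(1))(\Gamma+s),\qquad\|C_yG\|_{\rm HS}^2\lesssim N+\frac{NE^2\im g}{s}\lesssim\frac{N\Gamma}s .
\end{equation}
The exceptional event contributes negligibly to the expectations below, since all integrands are bounded by powers of $N$.

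\textit{A two-resolvent identity.} Take $\zeta=E+i\eta$, two components $x\ne y$, and $Z=GC_xG^*$. Rotate $C_y$ alone, with generator $X=f_af_b^T-f_bf_a^T$. The derivative of $Z$ is $-G[X,C_y]Z-Z[X,C_y]G^*$, and it has expectation zero. Take its $(a,b)$ entry and sum over $a$ and $b$, using $\sum_{a,b}(AXB)_{ab}=\Tr A\Tr B-\Tr(AB^T)$. Each of the four terms of the form $\Tr(AB^T)$ contains three resolvents, with at least one following each of $C_x$ and $C_y$ in cyclic order. By \eqref{eq:inputs}, each is $O(N\Gamma/\eta^2)$. The remaining terms give
\begin{equation*}
 \EE\big[N\im g\,\Tr(C_yZ)\big]=\EE\big[N\im t_y\,\Tr Z\big]+O(N\Gamma/\eta^2).
\end{equation*}
We have $\Tr Z=N\im t_x/\eta$ and, w.o.p., $|\Tr(C_yZ)|\lesssim N\Gamma/\eta$. Divide by $N\Gamma/E^2$, and use \eqref{eq:inputs} and $E^2/(N\eta\Gamma)=o(1)$. This yields
\begin{equation}\label{eq:two}
 \EE\Tr(C_yGC_xG^*)=\frac{N\Gamma}\eta\big(\theta_x\theta_y+o(1)\big).
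\end{equation}
In addition, w.o.p.\ $\Tr(C_yGCG^*)=N\re t_y+NE\im t_y/\eta=(\theta_y+o(1))N\Gamma/\eta$. Subtracting the terms with $x\ne y$ shows that \eqref{eq:two} also holds for $x=y$. For $J=C_z-\theta_zC$ the main terms cancel, and so
\begin{equation}\label{eq:J}
 \EE\Tr(JGJG^*)=o(N\Gamma/\eta).
\end{equation}

\textit{From traces to eigenvectors.} The function $F(\zeta)=\Tr(JGJG)$ is analytic, and w.o.p.\ $|F(E+is)|\lesssim N\Gamma/s$ on the rectangle $I+i[\eta,\Gamma]$. Moving the contour to the other three sides of the rectangle gives
\begin{equation*}
 \Big|\int_IF(E+i\eta)\,dE\Big|\lesssim N\Gamma\log\log N=o(N\Gamma^2/\eta).
\end{equation*}
On the other hand,
\begin{equation*}
 \Tr(JGJG^*)-\re F=2\Tr(J\,\im G\;J\,\im G)\ge2\sum_j(u_j^TJu_j)^2\,\frac{\eta^2}{\big((\lambda_j-E)^2+\eta^2\big)^2}.
\end{equation*}
For $\lambda_j\in I$, the integral of the last fraction over $E\in I$ is at least a constant times $1/\eta$. Integrating and using \eqref{eq:J}, we find
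\begin{equation*}
 \EE\sum_{\lambda_j\in I}(u_j^TJu_j)^2=o(N\Gamma^2).
\end{equation*}
Since $u_j^TJu_j=\lambda_j(q_j(z)-\theta_z)$ and $\Gamma/E_0\asymp k/N$, the interval $I$ contributes $o(k^2/N)$ to the expected sum of $(q_j(z)-\theta_z)^2$. There are $O(N/k)$ intervals, so the total is $o(k)$. Replacing $\theta_z(E_0)$ by $\theta_z(\lambda_j)$ changes each of the $k+1$ terms in the theorem by $o(1)$. \qed

\subsection{Covariance spectrum of the finite $\phi^4$ model}

In its collective basis, and in units where the ultraviolet scale is one, a component of the model of \cite{KP} has the Hamiltonian
\begin{equation*}
 \mathcal H(\phi)=\frac12\sum_a\big(\sigma_a^{-1}+u_2\big)\phi_a^2+\frac{u_4}{4!}\Big(\sum_a\phi_a^2\Big)^2,\qquad\sigma_a=(N/a)^{1/\alpha_z}.
\end{equation*}

\begin{proposition}\label{prop:quartic}
For every $\alpha_z>0$, $N\ge8$ and $u_4>0$, there is a value of $u_2$ at which the covariance spectrum of $e^{-\mathcal H}$ satisfies \eqref{eq:S}, with constants depending only on $\alpha_z$.
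\end{proposition}

\begin{proof}
By the symmetries $\phi_a\to-\phi_a$, the mean vanishes and the covariance is diagonal. Let $\EE_0$ denote expectation for independent centered Gaussians with variances $\sigma_a$. Put $S=\sum_a\phi_a^2$ and $\Sigma^2=\sum_a\sigma_a^2$. The Gibbs measure is this Gaussian measure reweighted by $\chi(S-S_0)$, where $S_0=-6u_2/u_4$ and $\chi$ is the centered normal density of variance $b^2=12/u_4$. The function $\psi(x)=\EE_0\,\chi(S-x)$ is a probability density of variance $2\Sigma^2+b^2$. Choose $u_2$ so that $S_0$ maximizes $\psi$. Chebyshev's inequality gives $\psi(S_0)\gtrsim1/(\Sigma+b)$.

Split the indices $a$ into their eight residue classes modulo $8$. Each class carries at least a constant fraction of $\Sigma^2$. The Fourier transform of $\psi$ therefore obeys
\begin{equation*}
 |\hat\psi(\nu)|=e^{-b^2\nu^2/2}\prod_a(1+4\sigma_a^2\nu^2)^{-1/4}\lesssim e^{-b^2\nu^2/2}(1+\Sigma^2\nu^2)^{-2}.
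\end{equation*}
Fourier inversion gives $|\psi'|\lesssim(\Sigma+b)^{-2}\lesssim\psi(S_0)/\sigma_1$. Hence $r(y)=\psi(S_0-y)/\psi(S_0)$ lies in $[0,1]$, and $r(y)\ge1/2$ for $y$ between zero and a constant multiple of $\sigma_1$.

Weighting a $\chi^2_1$ variable by its value turns it into a $\chi^2_3$ variable, which amounts to adding an independent exponential variable of mean $2$. Applied to $\phi_a^2/\sigma_a$, this gives the exact formula
\begin{equation*}
 \langle\phi_a^2\rangle=f(\sigma_a),\qquad f(\sigma)=\frac12\int_0^\infty e^{-y/(2\sigma)}\,r(y)\,dy .
\end{equation*}
For $1\le\sigma\le\sigma_1$, the bounds on $r$ imply $f(\sigma)\asymp\sigma$, $f'(\sigma)\asymp1$ and $|f''(\sigma)|\lesssim1/\sigma$. Replace $f$ beyond $\sigma_1$ by its tangent line. The $\sigma_a$ are the quantiles of the density $\alpha_z\sigma^{-1-\alpha_z}$ on $[1,\infty)$. So the $\langle\phi_a^2\rangle$ are the quantiles of its image under $f$, whose density at $f(\sigma)$ is $\alpha_z\sigma^{-1-\alpha_z}/f'(\sigma)$. This density satisfies \eqref{eq:S}, and it continues to do so after the covariance is multiplied by a fixed weight $w_z$.
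\end{proof}

\end{widetext}
\end{document}
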